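# IDENTIFIABILITY, TESTS AND ESTIMATION IN LOCATION MIXTURES OF A NONPARAMETRIC TWO-PIECE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is two-piece with ratio $\gamma$ if its left half is the mirror image of its right half, stretched by $\gamma$. We study location mixtures of such a density when its shape is unknown. The symmetric model $\gamma=1$ is not identifiable. For $\gamma\ne1$, the ratio, the shape and an arbitrary compactly supported mixing distribution are identifiable under a tail condition, which holds for all heavy tails and all unbounded tails lighter than every exponential. For $p\ge2$ atoms in a given interval, a known $\gamma$ in a compact range, and classes of shapes defined by wide enough polynomial or Gaussian tail bounds, the minimax Wasserstein risk is of order $n^{-1/(4p-2)}+\min\{1,(n(\gamma-1)^2)^{-1/(4p-4)}\}$. The minimax separation rate for tests of the number of components is also determined. In the polynomial case, both rates are attained without knowing $\gamma$.

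**Résumé.** Nous étudions les mélanges de translatées d'une densité inconnue dont les deux moitiés se correspondent par une homothétie de rapport $-\gamma$. Pour $\gamma\neq1$ et sous une condition sur les queues, toute loi mélangeante à support compact est identifiable. Pour les mélanges finis, $\gamma$ connu et des classes de formes convenables, nous obtenons les vitesses minimax d'estimation et de test en fonction de $n$ et de $\gamma$.

Mathematics Subject Classification. 62G05, 62G10, 62G20.

Keywords and phrases. Blind deconvolution, identifiability, minimax rate, mixture models, two-piece density.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real variables with density $g=f*Q$, where neither the density $f$ nor the mixing distribution $Q$ is known. When $Q$ has $p$ atoms, $g=\sum_{j\le p}\lambda_jf(\cdot-\theta_j)$ is a finite mixture. Identifying $(f,Q)$ requires a constraint on $f$, and the usual one is symmetry. Pons [15, Sect. 3] remarks that the symmetry of the components could be exchanged for an asymmetry with given proportions between the two sides. We ask what this exchange does to the location model. Reading the proportion as a ratio of widths gives

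$$g=f_{h,\gamma}*Q,\qquad f_{h,\gamma}(x)=\frac2{1+\gamma}\left\{h(x)1_{\{x\ge0\}}+h(x/\gamma)1_{\{x<0\}}\right\},\tag{1.1}$$

where $\gamma>0$ and the shape $h$ is an unknown even density. These are the two-piece densities of [5]. A nonparametric version is used for regression errors in [11].

For $\gamma=1$, identifiability conditions for two or three components were given in [2,9], root-$n$ estimators in [3,9] and a bootstrap test of homogeneity in [1]. They must exclude some mixtures, since $f$ absorbs every symmetric convolution factor of $Q$. The same obstruction restricts $Q$ in the deconvolution method of [4]. An arbitrary $f$ is allowed in [6,7], but dependent or multivariate observations are then needed. For a known smooth $f$ and at most $p$ atoms, the minimax rate in the Wasserstein distance $W_1$ is $n^{-1/(4p-2)}$ [8,16].

We show that asymmetry removes the obstruction. For $\gamma\ne1$ and under the tail condition A1 below, $(h,\gamma,Q)$ is identifiable among all compactly supported $Q$, discrete or not, with no exceptional weights or locations (Theorems 2.2 and 3.1). For finite mixtures with a known ratio, over classes of shapes satisfying A2 and A3, we obtain the minimax rates for tests and estimation, uniformly as $\gamma\to1$ (Theorems 2.5 and 2.7). In particular, the rate $n^{-1/(4p-2)}$ of a known smooth kernel is attainable exactly when $|\gamma-1|$ is at least of order $n^{-1/(4p-2)}$. The upper bounds need no smoothness of $h$. Section 3 extends them to an unknown ratio for heavy-tailed classes.

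The idea is that the two tails of $g$ are two different convolutions of the same tail of $h$. The shape can then be eliminated as in the cross-relation method for several channels [17], although only one channel is observed. Throughout, the components share one shape. Bounded supports, hence the concave densities of [15], are excluded by A1, and Remark 3 shows why.

## 2. Mixtures with a known ratio

Let $H$ be the law of the absolute value of a variable with density $h$, and $S(x)=H(]x,\infty[)$. Let $F$ and $G$ be the distribution functions of $f_{h,\gamma}$ and $g$. Then

$$1-F(x)=\gamma^{-1}F(-\gamma x)=(1+\gamma)^{-1}S(x),\qquad x\ge0.\tag{2.1}$$

For a measure $\mu$, let $\widetilde\mu(z)=\int e^{zt}d\mu(t)$, and let $\tau_\gamma\mu$ be its image by $t\mapsto-t/\gamma$. Moments and cumulants are denoted by $m_j$ and $\kappa_j$. We say that $\mu$ has an exponential moment if $\int e^{s|t|}d|\mu|(t)<\infty$ for some $s>0$.

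For the statistical results, fix $a>0$, $L>1$ and $p\ge2$. The ratio belongs to $\Gamma=[1/L,L]$, the set of probabilities on $[-a,a]$ with at most $p$ atoms is $\mathcal Q_p$, and $\mathcal H$ is a class of shapes. The conditions are:

**A1:** There is no function $D\neq0$ in $C_c^\infty(\mathbb R)$ such that $H*D$ has compact support.

**A2:** The laws $H$, $h\in\mathcal H$, form a tight family, and every law in its weak closure satisfies A1.

**A3:** There are $\eta>0$ and a positive even $C^\infty$ density $h_0$, constant on $[-\eta,\eta]$, such that $h_0*P\in\mathcal H$ for every symmetric probability $P$ on $[-\eta,\eta]$, and

$$\int\frac{\sup_{|u|\le\eta}|h_0^{(r)}(x+u)|^2}{\inf_{|u|\le\eta}h_0(x+u)}\,dx<\infty,\qquad r\le2p-1.$$

**Remark 1.** A1 implies that $S>0$ everywhere. The convolution of two nonzero compactly supported Schwartz distributions is nonzero, because their transforms are entire. By smoothing, A1 therefore extends to all such distributions $D$. Since $(S*D)'=-H*D$, it also prevents $S*D$ from vanishing near $+\infty$.

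**Lemma 2.1.** *(i) Suppose that $H$ has no exponential moment. If a signed measure $D$ and $H*D$ both have one, then $D=0$. In particular A1 holds.*

*(ii) A1 holds if $H$ has unbounded support and $\widetilde H(s)<\infty$ for all $s>0$.*

*Proof.* Let $D\ne0$ and $N=H*D$, so that $\widetilde H\widetilde D=\widetilde N$ on the imaginary axis.

In case (i), $\widetilde N/\widetilde D$ is meromorphic near $0$ and bounded on the axis, hence analytic at $0$. A law whose characteristic function is analytic at $0$ has an exponential moment [13, Thm. 7.1.1], a contradiction.

In case (ii), suppose that $D$ and $N$ have compact supports. By Lindelöf's theorem, an entire quotient of entire functions of exponential type is of exponential type [10, Chap. III]. Thus $S(x)\le e^{-sx}\widetilde H(s)\le Ce^{(C-x)s}$ for all $s>0$. This forces $S(x)=0$ for $x>C$, a contradiction. ∎

**Remark 2.** The lemma covers the normal, Student and Cauchy shapes. For $0<s_1<s_2$, it gives A2 for the classes

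$$\mathcal H_1=\{h:\ \Lambda^{-1}(1+x)^{-s_2}\le S(x)\le\Lambda(1+x)^{-s_1},\ x\ge0\},$$
$$\mathcal H_2=\{h:\ \Lambda^{-1}e^{-s_2x^2}\le S(x)\le\Lambda e^{-s_1x^2},\ x\ge0\},$$

since the bounds pass to weak limits. For large $\Lambda$ they also satisfy A3: take $h_0$ proportional near infinity to $|x|^{-s-1}$ or $e^{-sx^2}$, with $s_1<s<s_2$. A3 is used only for lower bounds.

The role of $\gamma\ne1$ appears in the identity

$$\kappa_j(Q*\tau_\gamma P)-\kappa_j(P*\tau_\gamma Q)=\{1-(-\gamma)^{-j}\}\{\kappa_j(Q)-\kappa_j(P)\}.\tag{2.2}$$

**Theorem 2.2.** *Let $\gamma\ne1$ and $f_{h,\gamma}*Q=f_{h',\gamma}*Q'$, where $h'$ is any shape. Then $Q=Q'$ and $h=h'$ a.e. in each of the following cases:*

*(i) $Q$ and $Q'$ have compact supports and $H$ satisfies A1;*

*(ii) $Q$ and $Q'$ have an exponential moment and $H$ has none.*

*Proof.* The measure with density $(1+\gamma)f_{h,\gamma}$ is $H+\gamma\tau_{1/\gamma}H$. The hypothesis thus gives two expressions of one signed measure,

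$$E=H*Q-H'*Q'=-\gamma\{(\tau_{1/\gamma}H)*Q-(\tau_{1/\gamma}H')*Q'\}.$$

As $H$ and $H'$ are carried by $[0,\infty[$, these expressions give respectively

$$|E|(]-\infty,-x[)\le(Q+Q')(]-\infty,-x[),\qquad|E|(]x,\infty[)\le\gamma(Q+Q')(]x,\infty[).$$

So $E$ has compact support in case (i) and an exponential moment in case (ii). Applying $\tau_\gamma$ to the second expression gives $\tau_\gamma E=-\gamma(H*\tau_\gamma Q-H'*\tau_\gamma Q')$. We eliminate $H'$ between this and the first expression:

$$H*(Q*\tau_\gamma Q'-Q'*\tau_\gamma Q)=E*\tau_\gamma Q'+\gamma^{-1}(\tau_\gamma E)*Q'.$$

By Remark 1 or Lemma 2.1(i), $Q*\tau_\gamma Q'=Q'*\tau_\gamma Q$. By (2.2), $Q$ and $Q'$ have the same cumulants. They are determined by their moments, so $Q=Q'$. Their characteristic function is analytic and has only isolated zeros, hence $f_{h,\gamma}=f_{h',\gamma}$ a.e. ∎

**Remark 3.** The assumptions on $\gamma$ and $H$ cannot be dropped.

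- For $\gamma=1$ and symmetric $Q$, $f_{h,1}*Q=f_{h*Q,1}$.
- If $H$ has bounded support, or an exponential moment, choose $h'\ne h$ with bounded support. Then $f_{h,\gamma}*f_{h',\gamma}=f_{h',\gamma}*f_{h,\gamma}$ contradicts the conclusion of (i), or of (ii). The condition on $H$ in (ii) is therefore necessary and sufficient.
- Exponential tails can also fail in (i). For $h=\frac12e^{-|x|}$ and $h'=\frac14\min(1,e^{1-|x|})$, comparing transforms gives $f_{h',\gamma}=f_{h,\gamma}*Q$ with $2(1+\gamma)Q=1_{[-\gamma,1]}dt+\delta_{-\gamma}+\gamma\delta_1$.

### 2.1. Tests for the number of components

Fix a $C^\infty$ probability density $k$ supported in $[0,1]$. Let $\check k(y)=k(-y)$ and $Ku=u*\check k$, so that $Ku(x)=\int k(y)u(x+y)dy$. Let $b=a(1+L)$, and let $\|\cdot\|$ be the norm of $\mathbb H=L_2([b,\infty[,e^{b-x}dx)$. In the statements, the positive constants $c$ and $C$ depend only on $a,L,p,k,\mathcal H$ and the level of the tests.

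For $\beta\in\Gamma$ and a probability $P$ on $[-a,a]$, define $M(\beta,P)=K\Psi\in\mathbb H$, where

$$\Psi(x)=\int\{1-G(x+t/\beta)-\beta^{-1}G(\beta t-\beta x)\}\,dP(t).$$

Let $Q$ be carried by $[-a,a]$. The probabilities $U=Q*\tau_\beta P$ and $V=P*\tau_\beta Q$ are carried by $[-b,b]$. With $\rho=\beta/\gamma$ and $S_\rho(x)=\rho^{-1}S(\rho x)$, (2.1) gives

$$(1+\gamma)M(\beta,P)=K(S*U-S_\rho*V)\quad\text{on }[b,\infty[.\tag{2.3}$$

In particular $M(\gamma,Q)=0$ for every shape.

Let $M_n$ be obtained by replacing $G$ with the empirical distribution function $\widehat G_n$. If $\Phi$ is the distribution function of $k$,

$$M_n(\beta,P)(x)=\frac1n\sum_{i=1}^n\int\{\Phi(X_i-x-t/\beta)-\beta^{-1}\Phi(t-x-X_i/\beta)\}\,dP(t).\tag{2.4}$$

Both maps are continuous in $(\beta,P)$, so the minimizers used below exist and can be chosen measurable. Put $e_n=(1+L)\sup|\widehat G_n-G|$. The definition of $M_n$ and the Dvoretzky–Kiefer–Wolfowitz inequality [14] give

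$$\sup_{\beta,P}\|M_n(\beta,P)-M(\beta,P)\|\le e_n,\qquad\mathbb P(n^{1/2}e_n>z)\le2e^{-2z^2/(1+L)^2}.\tag{2.5}$$

The next lemma uses a compactness argument of the kind developed in [8] for a known kernel.

**Lemma 2.3.** *Under A2, for $h\in\mathcal H$, $\gamma\in\Gamma$, $P,Q\in\mathcal Q_p$ and $1\le j\le2p-1$,*

$$|1-(-\gamma)^{-j}|\,|\kappa_j(P)-\kappa_j(Q)|\le C\|M(\gamma,P)\|.$$

*The first factor is at least $|\gamma-1|/L$ for every $j$, and at least $1$ for odd $j$.*

*Proof.* Let $N=2p^2$. For a signed measure $D$ on $[-b,b]$ with at most $N$ atoms, put $[D]=\max_{0\le j<N}|m_j(D)|$. By Newton's formula, the polynomial interpolating a smooth $\phi$ at the atoms has degree less than $N$ and coefficients bounded by $C\|\phi\|_{C^N[-b,b]}$. Hence

$$\Big|\int\phi\,dD\Big|\le C[D]\,\|\phi\|_{C^N[-b,b]}.\tag{2.6}$$

We claim that, for all such $D$ and all $h\in\mathcal H$,

$$[D]\le C\|K(S*D)\|.\tag{2.7}$$

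Otherwise there are $h_l$ and $D_l$ with $[D_l]=1$ and $\|K(S_l*D_l)\|\to0$. Along a subsequence, $H_l$ converges weakly to a law $H$ satisfying A1. By (2.6), we may also assume that $D_l$ converges to a Schwartz distribution $D$ supported in $[-b,b]$. Its moments satisfy $[D]=1$, so $D\neq0$. Now

$$K(S_l*D_l)(x)=\int_{x-b}^{x+b+1}S_l(y)\int k(y+t-x)\,dD_l(t)\,dy.$$

The inner integral is uniformly bounded by (2.6), so these functions converge boundedly and pointwise to the continuous function $K(S*D)$. Thus $S*(D*\check k)=0$ on $[b,\infty[$, contrary to Remark 1.

Apply (2.7) to $D=U-V$, with $\beta=\gamma$. Cumulants are polynomials in the moments, so $|\kappa_j(U)-\kappa_j(V)|\le C[D]$ for $j<N$. The inequality follows from (2.2) and (2.3). Finally, the factor equals $1+\gamma^{-j}$ for odd $j$, and is at least $|1-\gamma^{-1}|$ for even $j$. ∎

For the lower bounds, let $2\le r\le2p-1$ and give the mass $2^{1-r}\binom ri$ to the point $\delta(2i/r-1)$, for $0\le i\le r$. The even indices define a probability $Q_\delta$ and the odd indices a probability $P_\delta$. Their moments agree up to order $r-1$, because an $r$-th difference annihilates polynomials of lower degree.

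For $r=2p-1$, each has $p$ atoms. For $r=2q$, both are symmetric, $P_\delta$ has $q$ atoms and $Q_\delta$ has $q+1$. Write $d_{\chi^2}(g,g')=\int(g-g')^2/g'$.

**Lemma 2.4.** *Under A3, for $\gamma\in\Gamma$ and $\delta\le\eta/(1+L)$,*

$$d_{\chi^2}(f_{h_0,\gamma}*P_\delta,\ f_{h_0,\gamma}*Q_\delta)\le C\delta^{2r}.\tag{2.8}$$

*If $r$ is even, then also*

$$d_{\chi^2}(f_{h_0*Q_\delta,\gamma}*P_\delta,\ f_{h_0*P_\delta,\gamma}*Q_\delta)\le C(\gamma-1)^2\delta^{2r}.\tag{2.9}$$

*Proof.* Put $s=1$ if $x\ge0$, $s=1/\gamma$ if $x<0$, and $y=sx$. Each shape $h$ in the statement is constant on $[-L\delta,L\delta]$. Hence $f_{h,\gamma}(x-t)=2(1+\gamma)^{-1}h(y-st)$ for $|t|\le\delta$, even when $x$ and $x-t$ have opposite signs.

Let $\xi\sim P_\delta$ and $\zeta\sim Q_\delta$ be independent. Up to the factor $2/(1+\gamma)$, the two densities at $x$ are $\mathbb Eh_0(y-Y)$ and $\mathbb Eh_0(y-Y')$, where

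$$(Y,Y')=(s\xi,\ s\zeta)\ \text{ in (2.8)},\qquad(Y,Y')=(\zeta+s\xi,\ \xi+s\zeta)\ \text{ in (2.9)}.$$

In both cases $Y$ and $Y'$ are bounded by $(1+L)\delta\le\eta$ and have the same moments up to order $r-1$. The difference of the expectations is therefore $\mathbb E\{R(Y)-R(Y')\}$, where $R$ is $h_0(y-\cdot)$ minus its Taylor polynomial of degree $r-1$ at $0$. For $|u|\le\eta$,

$$|R'(u)|\le|u|^{r-1}\sup_{|v|\le\eta}|h_0^{(r)}(y+v)|.$$

Moreover $|Y-Y'|\le2L\delta$ in the first case, and $|Y-Y'|\le2L|\gamma-1|\delta$ in the second. Both expectations are at least $\inf_{|u|\le\eta}h_0(y+u)$. The mean value theorem and A3 give the bounds. ∎

We use the lemma through Le Cam's two-point method. If $d_{\chi^2}(g,g')\le t/n$, the laws of the two samples are at total variation distance at most $\frac12(e^t-1)^{1/2}$.

Let $1\le q<p$ and consider the hypothesis $Q\in\mathcal Q_q$. In the spirit of [12], the departure from it is measured by

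$$\Delta_q(Q)=\min_{t_1,\dots,t_q\in\mathbb R}\int\prod_{i\le q}(t-t_i)^2\,dQ(t),$$

which vanishes exactly under the hypothesis. For the test of homogeneity, $\Delta_1(Q)$ is the variance of $Q$. For $0<\alpha<1/3$, let

$$T_n=n^{1/2}\min_{P\in\mathcal Q_q}\|M_n(\gamma,P)\|,\qquad z_\alpha=(1+L)\{\tfrac12\log(2/\alpha)\}^{1/2}.$$

**Theorem 2.5.** *Let $n\ge1$ and $\gamma\in\Gamma$.*

*(i) For every shape $h$ and every $Q\in\mathcal Q_q$, $\mathbb P(T_n>z_\alpha)\le\alpha$.*

*(ii) Under A2, $\mathbb P(T_n>z_\alpha)\ge1-\alpha$ whenever $h\in\mathcal H$, $Q\in\mathcal Q_p$ and $n^{1/2}|\gamma-1|\Delta_q(Q)\ge C$.*

*(iii) Under A3, every test of level $\alpha$ on $\mathcal H\times\mathcal Q_q$ has power at most $2\alpha$ at some $(h,Q)\in\mathcal H\times\mathcal Q_{q+1}$ such that*

$$\Delta_q(Q)\ge c\min\{1,(n^{1/2}|\gamma-1|)^{-1}\}.$$

*Proof.* Under the hypothesis $T_n\le n^{1/2}e_n$, so (2.5) gives (i).

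For $P\in\mathcal Q_q$, let $\omega$ be a monic polynomial of degree $q$, with roots in $[-a,a]$, which vanishes at the atoms of $P$. Moments are polynomials in the cumulants, so Lemma 2.3 gives

$$|\gamma-1|\Delta_q(Q)\le|\gamma-1|\int\omega^2d(Q-P)\le C\|M(\gamma,P)\|.$$

If the constant in (ii) is large enough, then $n^{1/2}\min_P\|M(\gamma,P)\|>2z_\alpha$. So $T_n>z_\alpha$ on the event $n^{1/2}e_n\le z_\alpha$.

For (iii), use the pair in (2.9) with $r=2q$ and $\delta^{2q}=c'\min\{1,(n^{1/2}|\gamma-1|)^{-1}\}$. For small $c'$, the total variation distance between the samples is at most $\alpha$. Finally $\Delta_q(Q_\delta)=\delta^{2q}\Delta_q(Q_1)$ and $\Delta_q(Q_1)>0$. ∎

### 2.2. Estimation of the mixing distribution

The cumulant of order $2p-1$ is odd, so its estimation does not deteriorate as $\gamma\to1$. To use this, we refine the moment comparison of Wu and Yang [16], following their interpolation method.

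**Lemma 2.6.** *Let $P,Q\in\mathcal Q_p$ and $m=2p-1$. Suppose that their cumulants of order $m$ differ by at most $u$, and those of lower order by at most $v$. Then*

$$W_1(P,Q)\le C\{u^{1/m}+v^{1/(m-1)}\}.$$

*Proof.* Choose points $t_0<\dots<t_m$ in $[-a,a]$ which include all the atoms. Translate them so that $t_0=0$, which leaves the differences of cumulants unchanged, and put $s=t_m\le2a$.

The cumulants of order at most $m$ are now bounded by $Cs$. Also $m_j-\kappa_j$ is a polynomial in $\kappa_1,\dots,\kappa_{j-1}$ with no constant or linear term. The moments therefore differ by at most $Cv$ below order $m$, and by at most $u+Csv$ at order $m$. The non-leading coefficients of $\omega_j(t)=\prod_{i<j}(t-t_i)$ are bounded by $Cs$, so

$$\Big|\int\omega_j\,d(P-Q)\Big|\le Cv\quad(j<m),\qquad\Big|\int\omega_m\,d(P-Q)\Big|\le u+Csv.$$

Fix $i<m$ and put $d=t_{i+1}-t_i$, $\chi=1_{]-\infty,t_i]}$ and $w=|\int\chi\,d(P-Q)|\le1$. A divided difference of $\chi$ of order $j\ge1$ at consecutive nodes vanishes unless these nodes include $t_i$ and $t_{i+1}$. By induction it is bounded by $(2/d)^j$. The one of order $m$ is bounded by $(2/s)(2/d)^{m-1}$, since its last division is by $s$.

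Newton's formula $\chi=\sum_j\chi[t_0,\dots,t_j]\omega_j$ holds at the nodes. As $d\le s\le2a$, it gives

$$w\le C(vd^{1-m}+ud^{-m}).$$

Hence either $(wd)^{m-1}\le wd^{m-1}\le2Cv$, or $(wd)^m\le wd^m\le2Cu$. The distance $W_1(P,Q)$ is the sum over $i$ of the products $wd$. ∎

Let $\widehat Q_n$ minimize $\|M_n(\gamma,P)\|$ over $\mathcal Q_p$, and put

$$v_n(\gamma)=n^{-1/(4p-2)}+\min\left\{1,\ \big(n(\gamma-1)^2\big)^{-1/(4p-4)}\right\}.$$

**Theorem 2.7.** *Let $n\ge1$ and $\gamma\in\Gamma$. Under A2,*

$$\sup_{h\in\mathcal H,\,Q\in\mathcal Q_p}\mathbb EW_1(\widehat Q_n,Q)\le Cv_n(\gamma).$$

*Under A3, this supremum is at least $cv_n(\gamma)$ for every estimator.*

*Proof.* By (2.5), $\|M(\gamma,\widehat Q_n)\|\le\|M_n(\gamma,Q)\|+e_n\le2e_n$. For $\gamma\ne1$, Lemma 2.3 allows us to apply Lemma 2.6 with $u=Ce_n$ and $v=Ce_n/|\gamma-1|$. The upper bound follows from $\mathbb Ee_n\le Cn^{-1/2}$, Jensen's inequality and $W_1\le2a$.

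For the lower bound, use two pairs from Lemma 2.4:

- the pair in (2.8), with $r=2p-1$ and $\delta=c'n^{-1/(4p-2)}$;
- the pair in (2.9), with $r=2p-2$ and $\delta=c'\min\{1,(n(\gamma-1)^2)^{-1/(4p-4)}\}$.

For small $c'$, the samples of each pair are at total variation distance at most $1/2$. The maximal risk is then at least $W_1(P_\delta,Q_\delta)/4\ge\delta/(2r)$. ∎

The first term of $v_n(\gamma)$ is present even when $h=h_0$ is known. The second is the cost of the unknown shape. It is at most the first exactly when $|\gamma-1|\ge n^{-1/(4p-2)}$, for $n\geq 2$.

## 3. Mixtures with an unknown ratio

**Theorem 3.1.** *Let $\gamma\ne1$ and $f_{h,\gamma}*Q=f_{h',\gamma'}*Q'$, with any shape $h'$ and any $\gamma'>0$. In either case of Theorem 2.2, $\gamma=\gamma'$, $Q=Q'$ and $h=h'$ a.e.*

*Proof.* Suppose that the ratios differ, and call them $\gamma_1>\gamma_2$. Let $\overline G=1-G$ and $\pi(u)=(Q+Q')\{|t|>u\}$. Each representation satisfies

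$$F(y-u)-\pi(u)\le G(y)\le F(y+u)+\pi(u).$$

With (2.1), this gives, for $0\le u\le x$,

$$\gamma_1\overline G\Big(\frac{x+u}{\gamma_1}+u\Big)-(1+\gamma_1)\pi(u)\le G(-x)\le\gamma_2\overline G\Big(\frac{x-u}{\gamma_2}-u\Big)+(1+\gamma_2)\pi(u).$$

Take $s\in\,]1/\gamma_1,1/\gamma_2[$ and $u=\epsilon x$, with $\epsilon>0$ small enough. By monotonicity of $\overline G$,

$$(\gamma_1-\gamma_2)\overline G(sx)\le(2+\gamma_1+\gamma_2)\pi(\epsilon x).$$

So $\overline G$ vanishes eventually in case (i), and decreases exponentially in case (ii). The same holds for $S$, because $\overline G(y)\ge Q([-t,\infty[)\{1-F(y+t)\}$ for every $t$. This contradicts the assumption on $H$. Hence $\gamma=\gamma'$, and Theorem 2.2 applies. ∎

Now let $(\widehat\gamma_n,\widehat Q'_n)$ minimize $\|M_n\|$ over $\Gamma\times\mathcal Q_p$, and put $T'_n=n^{1/2}\min_{\Gamma\times\mathcal Q_q}\|M_n\|$. For uniform rates, A2 is strengthened to a condition which $\mathcal H_1$ satisfies:

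**A′2:** The laws $H$, $h\in\mathcal H$, form a tight family, and no law in its weak closure has an exponential moment.

**Lemma 3.2.** *Under A′2, for $h\in\mathcal H$, $\beta,\gamma\in\Gamma$, $P,Q\in\mathcal Q_p$ and $1\le j\le2p-1$,*

$$|\beta-\gamma|+|1-(-\gamma)^{-j}|\,|\kappa_j(P)-\kappa_j(Q)|\le C\|M(\beta,P)\|.$$

*Proof.* Write $M=M(\beta,P)$ and $D=U-V$. By (2.3),

$$(1+\gamma)M=K(S*D)+K\{(S-S_\rho)*V\}.\tag{3.1}$$

For $x\ge0$ and $\rho\in[L^{-2},L^2]$, the derivative in $\rho$ of $KS_\rho(x)=\rho^{-2}\int k(y/\rho-x)S(y)dy$ is bounded by $C(1+x)$. The last term of (3.1) thus has norm at most $C|\rho-1|$, and (2.7) gives

$$[D]\le C(\|M\|+|\rho-1|).\tag{3.2}$$

It suffices to prove that $|\rho-1|\le C\|M\|$. Indeed, (3.2) and (2.2) then give the inequality with $(-\beta)^{-j}$ in place of $(-\gamma)^{-j}$. These numbers differ by at most $C|\rho-1|$, and the cumulants are bounded.

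Since $S$ is nonincreasing, $(S-S_\rho)/(\rho-1)\ge S/\rho$ on $[0,\infty[$, both for $\rho>1$ and for $\rho<1$. Hence, for $x\ge b$,

$$\frac{(1+\gamma)M(x)}{\rho-1}\ge K\Big(S*\frac D{\rho-1}\Big)(x)+L^{-2}S(x+b+1).\tag{3.3}$$

Suppose that $\|M_l\|/|\rho_l-1|\to0$ along a sequence. By (3.2), $[D_l/(\rho_l-1)]$ is bounded. As in Lemma 2.3, pass to a subsequence such that $H_l\to H$, $D_l/(\rho_l-1)\to D_\infty$ and $M_l/(\rho_l-1)\to0$ a.e.

The distribution $D_\infty$ has total mass zero. So $D_\infty*\check k=\phi'$ for a smooth $\phi$ supported in $[-b-1,b]$. The limit of (3.3) is

$$S(x+b+1)\le-L^2(S*\phi)'(x)\quad\text{for a.e. }x\ge b.$$

Integration gives $\int_{x+b+1}^\infty S\le L^2\|\phi\|_1S(x-b)$. Therefore $I(y)=\int_y^\infty S$ is finite and satisfies $I\le C'S=-C'I'$ a.e. on $[0,\infty[$, for some $C'$. Thus $I$ decreases exponentially, and so does $S(y+1)\le I(y)$. This contradicts A′2. ∎

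**Theorem 3.3.** *Theorem 2.5(i) holds for $T'_n$. Under A′2, Theorem 2.5(ii) holds for $T'_n$, the upper bound of Theorem 2.7 holds for $\widehat Q'_n$, and $\mathbb E|\widehat\gamma_n-\gamma|\le Cn^{-1/2}$ uniformly on $\mathcal H\times\Gamma\times\mathcal Q_p$.*

*Proof.* Under the hypothesis $T'_n\le n^{1/2}e_n$, and for $Q\in\mathcal Q_p$ we have $\|M(\widehat\gamma_n,\widehat Q'_n)\|\le2e_n$. The earlier proofs apply with Lemma 3.2 in place of Lemma 2.3. ∎

The lower bounds remain valid when $\gamma$ is unknown, so these procedures are rate optimal under A′2 and A3. We do not prove such uniform bounds for light tails with an unknown ratio. For a fixed distribution, however, A1 is enough.

In the last result $1\le p\le\infty$, and $\mathcal Q_\infty$ is the set of all probabilities on $[-a,a]$. When $Q$ has exactly $p$ atoms $\theta_1<\dots<\theta_p$, put $\vartheta=(\gamma,\lambda_1,\dots,\lambda_{p-1},\theta_1,\dots,\theta_p)$. Let $\widehat\vartheta_n$ be the parameter of $(\widehat\gamma_n,\widehat Q'_n)$, and let $J:\mathbb R^{2p}\to\mathbb H$ be the derivative of $M$ at $\vartheta$. Let $Z$ be the centred Gaussian element of $\mathbb H$ with the covariance of $M_1(\gamma,Q)$.

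**Theorem 3.4.** *Assume A1, $\gamma\in\Gamma\setminus\{1\}$ and $Q\in\mathcal Q_p$.*

*(i) Almost surely, $\widehat\gamma_n\to\gamma$ and $W_1(\widehat Q'_n,Q)\to0$.*

*(ii) Suppose that $p<\infty$, that $Q$ has exactly $p$ atoms, all in $]-a,a[$, and that $\gamma$ is interior to $\Gamma$. Then $J$ is injective, and in distribution*

$$n^{1/2}(\widehat\vartheta_n-\vartheta)\to-(J^*J)^{-1}J^*Z,\qquad n\min_{\Gamma\times\mathcal Q_p}\|M_n\|^2\to\|Z-J(J^*J)^{-1}J^*Z\|^2.$$

*Proof.* (i) Suppose that $M(\beta,P)=0$. If $\rho>1$, then for large $x$, since $S>0$,

$$S_\rho*V(x)\le\rho^{-1}S(\rho(x-b))<S(x+b)\le S*U(x).$$

If $\rho<1$, the same comparison gives $S_\rho*V(x)>S*U(x)$ for large $x$. Both contradict (2.3), so $\beta=\gamma$. Then $U=V$ by Remark 1, and $P=Q$ by (2.2).

The continuous function $\|M\|$ thus has a unique zero on the compact set $\Gamma\times\mathcal Q_p$. Its value at the estimator is at most $2e_n$, which tends to $0$ a.s.

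(ii) The derivatives in $\vartheta$ of a summand of (2.4), up to order three, are bounded by $C(1+x^3)$ uniformly in $X_i$. Indeed, the terms containing powers of $X_i$ vanish unless $|X_i|\le L(x+a+1)$. Hence $M_n$ and $M$ are twice differentiable with values in $\mathbb H$, with bounded derivatives.

Let $\dot\vartheta$ be in the kernel of $J$, and put $\dot P=\sum_j(\dot\lambda_j\delta_{\theta_j}-\lambda_j\dot\theta_j\delta'_{\theta_j})$, where $\sum_j\dot\lambda_j=0$. This is the derivative of a finite signed measure on $[\theta_1,\theta_p]$. Consequently

$$Q*\tau_\gamma\dot P-\dot P*\tau_\gamma Q=\mu',$$

where $\mu$ is a finite signed measure on the convex hull of the support of $V=Q*\tau_\gamma Q$. Differentiation of (3.1) gives

$$K(S*\mu')+\gamma^{-1}\dot\gamma K(B*V)=0\ \text{ on }[b,\infty[,\qquad B(dy)=S(y)dy+yH(dy).$$

Let $t^*$ be the largest atom of $V$, and integrate this equation from $x$ to $\infty$. Since $B(]y,\infty[)\ge yS(y)$ for $y\ge0$ and $S$ is nonincreasing,

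$$\gamma^{-1}|\dot\gamma|\,V\{t^*\}\,(x-t^*)\,KS(x-t^*)\le|K(S*\mu)(x)|\le|\mu|(\mathbb R)\,KS(x-t^*).$$

As $KS>0$, letting $x\to\infty$ gives $\dot\gamma=0$. Then $\mu'=0$ by Remark 1. The quotient of the transforms of $\dot P$ and $Q$ is therefore invariant near $0$ under $z\mapsto-z/\gamma$. It is analytic and vanishes at $0$, so it is zero because $\gamma\ne1$. Thus $\dot P=0$ and $\dot\vartheta=0$, and $J$ is injective.

By (i), $\widehat\vartheta_n$ is eventually an interior minimizer, so $\dot M_n(\widehat\vartheta_n)^*M_n(\widehat\vartheta_n)=0$. The law of large numbers and the bounds on the derivatives give

$$\dot M_n(\widehat\vartheta_n)=J+o_P(1),\qquad M_n(\widehat\vartheta_n)=M_n(\vartheta)+\{J+o_P(1)\}(\widehat\vartheta_n-\vartheta).$$

The central limit theorem in $\mathbb H$ gives $n^{1/2}M_n(\vartheta)\to Z$, and both limits follow. ∎
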